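# THE EXACT DANTZIG SELECTOR FROM $O(k)$ MATRIX-VECTOR PRODUCTS UNDER COMPRESSIVE SENSING ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We introduce the Anchored Column Enlargement (ACE) algorithm, which computes the Dantzig Selector exactly. Let $\Phi=B^\top B$ and $f=\Phi\alpha^*+\mu$, where $\alpha^*$ is $k$-sparse. Suppose that $B$ has the restricted isometry property of order $Ck$, and that $\|\mu\|_\infty/\lambda$ is at most a fixed constant less than one. Then ACE minimizes $\|\alpha\|_1$ subject to $\|f-\Phi\alpha\|_\infty\le\lambda$ using $O(k)$ products with $\Phi$. The algorithm is deterministic, and runs in polynomial time on rational data. The number of products is independent of the dimension, the signal magnitude, and the conditioning of the linear program. We prove that every exact algorithm needs $\Omega(k)$ products.

We also treat arbitrary matrices. A linear program of size $n$ that has a $k$-sparse strictly complementary primal-dual solution with margin $\gamma$ can be solved exactly from $O(k\log(n/\gamma))$ products in expectation. This second algorithm is randomized, and its running time is exponential in $k$.

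***Index Terms*—** Compressed Sensing, Dantzig Selector, Zero-Sum Games, Column Generation, Matrix-Vector Complexity.

## 1. INTRODUCTION

In many sparse approximation problems, the sensing matrix $B\in\mathbb{R}^{m\times n}$ is cheap to apply but too large to factor. The cost of a recovery method is then governed by the number of times it applies $B$ and $B^\top$. We study this number for the Dantzig Selector (DS) of Candès and Tao [1]:

$$\min\|\alpha\|_1\quad\text{subject to}\quad\|f-\Phi\alpha\|_\infty\le\lambda,\qquad\Phi\doteq B^\top B.\tag{1}$$

In regression, $f=B^\top b$ for a measurement vector $b$. We allow any $f$ for which (1) is feasible.

Jafarpour, Schapire and Cevher [2] recast the DS as a matrix game and applied multiplicative weights. Under the restricted isometry property (RIP), their MUSE algorithm produces a sparse estimate in time $O(k\mathcal{M})$, where $\mathcal{M}$ is the cost of one product. That estimate need not solve (1). For $\|\alpha^*\|_1\le1$, its squared error bound contains a term of order $\sqrt{\log n/k}$ even without noise.

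We show that the same number of products suffices to solve (1) *exactly*. Assume that $B$ satisfies the RIP of order $Ck$ and that some $k$-sparse vector is feasible with a constant relative slack. Then ACE returns a minimizer after $O(k)$ products (Theorem 5.1). On rational data it uses $O(k\mathcal{M})$ arithmetic operations, plus work polynomial in $k$ and the bit length of an entry. The number of products is optimal for exact solutions (Theorem 5.2). The minimizer need not be unique, and its nonzero entries may be arbitrarily small.

To our knowledge, no earlier exact method for (1) has such a bound.

- General linear programming solvers [3] use the whole matrix.
- First-order methods pay polynomially for accuracy. The best bound for general matrix games is $\tilde O(\epsilon^{-2/3})$ products [4].
- Homotopy methods [5, 6] and column-and-constraint generation [7] are exact and often fast, but we know of no RIP bound on the number of columns they generate. The $k$-step theorem for the Lasso homotopy [8] assumes noiseless data and a coherence condition that requires $m\gtrsim k^2$.
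- Greedy methods [9] cheaply reach the same order of statistical error as the DS, but compute a different estimator.

Like [2], we use a game, but we play it in the measurement space. There the payoff is the ordinary inner product, and the columns of $B$ enter only through constraints. ACE maintains a point that we call the anchor. If an unseen constraint is nearly tight at the anchor, ACE reads that column and takes a perceptron step away from it. Otherwise it knows the game in a ball of constant radius, and either finds an exact equilibrium there or takes a proximal step of constant length. Apart from $O(k)$ exceptions, each step lowers the squared distance to an equilibrium by a constant. Initially, that squared distance is $O(k)$. The two kinds of progress come from the classical analyses of the perceptron [10] and of the proximal point method [11]; see [12] for optimization by steps within a ball.

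Our second result drops the RIP and gives up computational efficiency. It solves any linear program having a $k$-sparse strictly complementary solution with margin $\gamma$ from $O(k\log(n/\gamma))$ products in expectation (Corollary 6.2). Without sparsity, exact equilibria require $\Omega(n)$ products [13]. The closest earlier result is that of Maiti et al. [14], who find all equilibria of a game with support size $k$ from $O(nk^5\operatorname{polylog}n)$ entries. Their bound uses weaker queries and needs no margin. Ours is linear in $k$, and optimal up to the logarithm.

## 2. PRELIMINARIES

We write $[n]\doteq\{1,\dots,n\}$, $B_j$ for the $j$-th column of $B$, $e_j$ for the $j$-th coordinate vector, and $\|\cdot\|$ for the Euclidean norm. A product with $\Phi$ costs $\mathcal{M}\ge n$ arithmetic operations.

The matrix $B$ is $(s,0.5)$-RIP if $\frac12\|x\|^2\le\|Bx\|^2\le\frac32\|x\|^2$ for all $s$-sparse $x$. In that case $\sum_{j\in J}\langle B_j,v\rangle^2\le\frac32\|v\|^2$ whenever $|J|\le s$. Hence

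$$\#\{j:|\langle B_j,v\rangle|>\theta\}\le\frac{3\|v\|^2}{2\theta^2},\tag{2}$$

provided that the right side is less than $s$.

We use three published facts.

**Fact 2.1** (Zhang [9, Theorem 2.1]). *Let $Q$ be convex and differentiable. Suppose that*
$$\rho_-\|x'-x\|^2\le Q(x')-Q(x)-\langle\nabla Q(x),x'-x\rangle\le\rho_+\|x'-x\|^2$$
*whenever $x'-x$ is $s$-sparse. Let $\bar x$ have $\bar k$ nonzero entries, where $s\ge\bar k+4\bar k\frac{\rho_+}{\rho_-}\ln\frac{20\rho_+}{\rho_-}$. After $s-\bar k$ steps from zero, orthogonal matching pursuit (OMP) produces $x$ with $\|x-\bar x\|\le\sqrt{6s}\,\|\nabla Q(\bar x)\|_\infty/\rho_-$.*

Here an OMP step selects a coordinate with the largest absolute gradient, and then minimizes $Q$ over all selected coordinates.

**Fact 2.2** ([15]). *Rational convex quadratic programs, and therefore monotone linear complementarity problems, can be solved exactly in polynomial time.*

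**Fact 2.3** (Grünbaum [16]). *A closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.*

## 3. THE DANTZIG SELECTOR AS A GAME IN THE MEASUREMENT SPACE

After dividing $f$ and $\alpha$ by $\lambda$, we may assume that $\lambda=1$. The dual of (1) maximizes $\langle y,f\rangle-\|y\|_1$ subject to $\|\Phi y\|_\infty\le1$. The duality gap of a feasible pair is

$$\big(\|\alpha\|_1-\langle\alpha,\Phi y\rangle\big)+\big(\|y\|_1-\langle y,f-\Phi\alpha\rangle\big).\tag{3}$$

Both terms are nonnegative, so the pair is optimal exactly when both vanish.

For $z=(u,w)\in\mathbb{R}^m\times\mathbb{R}^m$, define the *load* of index $j$ by

$$L_j(z)\doteq\max\{|f_j-\langle B_j,u\rangle|,\ |\langle B_j,w\rangle|\}.$$

This is the maximum of four affine functions, whose gradients are $\pm(B_j,0)$ and $\pm(0,B_j)$. For $W\subseteq[n]$, let

$$K_W\doteq\{z:L_j(z)\le1\text{ for all }j\in W\},\qquad K\doteq K_{[n]}.$$

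In the game $\mathcal{G}_W$, one player chooses $u$ to minimize $\langle u,w\rangle$ and the other chooses $w$ to maximize it, subject to $(u,w)\in K_W$. Put $F(u,w)\doteq(w,-u)$. The map $F$ is skew-symmetric, and $F^2=-I$. A point $z\in K_W$ is an equilibrium of $\mathcal{G}_W$ if

$$\langle Fz,z'-z\rangle\ge0\quad\text{for all }z'\in K_W.\tag{4}$$

The *restriction* of (1) to $W$ keeps only the variables and constraints indexed by $W$.

**Lemma 3.1.** *The equilibria of $\mathcal{G}_W$ are the points $(B\alpha,By)$, where $(\alpha,y)$ is an optimal primal-dual pair of the restriction to $W$. If such a point lies in $K$, then $(\alpha,y)$, padded with zeros, is optimal for (1).*

*Proof.* Condition (4) says that $(-w,u)$ lies in the normal cone of $K_W$ at $(u,w)$. This cone is generated by the gradients of the tight constraints. It therefore consists of the vectors $(-By,B\alpha)$ with $\alpha,y$ supported on $W$ and

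$$\langle y,f-B^\top u\rangle=\|y\|_1,\qquad\langle\alpha,B^\top w\rangle=\|\alpha\|_1.$$

So (4) holds exactly when $u=B\alpha$, $w=By$, and both terms of (3) vanish. Membership in $K_W$ is feasibility for the restriction, and membership in $K$ is feasibility for the full program. □

## 4. THE ACE ALGORITHM

Throughout this section, $B$ is any matrix with $\|B_j\|\le2$ for all $j$, and (1) is feasible. Each load is then 2-Lipschitz.

Fix a set $W$ and an anchor $a\in\mathbb{R}^{2m}$. For $t\ge0$, define the proximal point $z_t\in K_W$ by

$$\langle tFz_t+z_t-a,\ z-z_t\rangle\ge0\quad\text{for all }z\in K_W.\tag{5}$$

It exists and is unique because $I+tF$ is strongly monotone and $K_W\supseteq K$ is nonempty, closed and convex. The point $z_0$ is the projection of $a$ onto $K_W$. Write $d(t)\doteq\|z_t-a\|$.

**Lemma 4.1.**

*(a) If $0<t<t'$, then $d(t)\le d(t')\le(t'/t)\,d(t)$.*

*(b) Suppose that $\mathcal{G}_W$ has no equilibrium within distance $2\rho$ of $a$. Then either $d(0)\ge\rho$, or $\rho\le d(2^i)\le2\rho$ for some integer $i$.*

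*(c) Let $z^*$ be an equilibrium of the full game $\mathcal{G}_{[n]}$. If $t=0$ or $z_t\in K$, then*
$$\|z_t-z^*\|^2\le\|a-z^*\|^2-d(t)^2.$$

*Proof.* (a) Let $v=z_t-a$, $v'=z_{t'}-a$ and $c=t'/t$. Test (5) for each of the two points against the other, multiply the first inequality by $c$, and add. The terms containing $F$ cancel by skew-symmetry, leaving $\langle cv-v',v'-v\rangle\ge0$. By the Cauchy–Schwarz inequality,
$$(\|v'\|-\|v\|)(\|v'\|-c\|v\|)\le0,$$
which proves (a).

(b) Assume that $d(0)<\rho$. By (a), $z_t$ stays bounded as $t\to0$. Every limit point satisfies (5) with $t=0$, so $d(t)\to d(0)$.

If $d(t)<\rho$ for all $t$, then $z_t$ has a limit point as $t\to\infty$. Dividing (5) by $t$ shows that this point satisfies (4), contrary to the hypothesis. Hence there is a least integer $i$ with $d(2^i)\ge\rho$. By (a), $d(2^i)\le2d(2^{i-1})<2\rho$.

(c) Since $z^*\in K\subseteq K_W$, inequality (5) and skew-symmetry give
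$$\langle a-z_t,z^*-z_t\rangle\le t\langle Fz_t,z^*-z_t\rangle=t\langle Fz^*,z^*-z_t\rangle\le0.$$
The last step is trivial if $t=0$, and is (4) for the full game if $z_t\in K$. Expanding $\|(a-z_t)-(z^*-z_t)\|^2$ completes the proof. □

Part (c) gives progress toward an equilibrium of the full game from a step computed on $W$ alone. **Algorithm 1** makes sure that its hypothesis holds whenever such a step is taken.

---

**Algorithm 1** The Anchored Column Enlargement (ACE) Algorithm

**Inputs:** $f$, products with $\Phi$, a parameter $\theta\in(0,1)$, and an initial vector $\alpha^0$.
**Output:** An optimal primal-dual pair for (1).

Set $W=\operatorname{supp}(\alpha^0)$ and $a=(B\alpha^0,0)$. In each round, perform the first step that applies.

1. **Enlarge.** If $L_j(a)>1-\theta/2$ for some $j\notin W$, add one such $j$ to $W$. Replace $a$ by $a-\frac\theta8g$, where $g$ is the gradient of an affine piece attaining $L_j(a)$.
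2. **Stop.** If $\mathcal{G}_W$ has an equilibrium within distance $\theta/4$ of $a$, output its pair $(\alpha,y)$ from Lemma 3.1.
3. **Move.** If $d(0)\ge\theta/8$, replace $a$ by $z_0$. Otherwise replace $a$ by $z_t$, where $t$ is an integer power of two with $\theta/8\le d(t)\le\theta/4$.

---

The anchor is stored as $(B\alpha,By)$ through coefficient vectors supported on $W$. To see that Step 3 preserves this form, write $K_W=\{z:Gz\le h\}$, where $G$ has $4|W|$ rows. Then (5) is equivalent to

$$z_t=\frac{I-tF}{1+t^2}\,(a-G^\top\nu),\qquad\nu\ge0,\quad h-Gz_t\ge0,\quad\langle\nu,h-Gz_t\rangle=0.\tag{6}$$

Both components of $z_t$ thus lie in the span of the columns indexed by $W$. Moreover, (6) is a monotone linear complementarity problem in $\nu$. Step 2 is a convex quadratic program, since it minimizes the squared distance to $a$ over the polyhedron of optimal restricted pairs.

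Both subproblems depend on the input only through $f_W$ and the submatrix $\Phi_{WW}$. A round therefore uses at most three products: $\Phi\alpha$ and $\Phi y$ for the loads, and $\Phi e_j$ when $j$ joins $W$.

**Theorem 4.2.** *Let $z^*$ be any equilibrium of the full game. Put*
$$R\doteq\|(B\alpha^0,0)-z^*\|,\qquad N\doteq\#\{j:L_j(z^*)>1-\theta\}.$$
*Then ACE outputs an exact optimal pair for (1) within $64R^2/\theta^2+13N+1$ rounds.*

*Proof.* When Step 1 does not apply, every point within distance $\theta/4$ of $a$ has all loads outside $W$ at most $1-\theta/2+2\cdot\theta/4=1$. Thus

$$z\in K_W\ \text{ and }\ \|z-a\|\le\theta/4\quad\Longrightarrow\quad z\in K.\tag{7}$$

By Lemma 3.1, any output of Step 2 is optimal.

Consider the potential $\Psi\doteq\|a-z^*\|^2$, which starts at $R^2$. Step 3 is well defined by Lemma 4.1(b). By (7) and Lemma 4.1(c), it lowers $\Psi$ by at least $\theta^2/64$.

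In Step 1, convexity of $L_j$ gives $\langle g,a-z^*\rangle\ge L_j(a)-L_j(z^*)$. Since $\|g\|\le2$, the change in $\Psi$ is at most

$$-\frac\theta4\Big(1-\frac\theta2-L_j(z^*)\Big)+\frac{\theta^2}{16}.$$

If $L_j(z^*)\le1-\theta$, this is at most $-\theta^2/16$. Otherwise it is at most $3\theta^2/16$, because $L_j(z^*)\le1$. The second case occurs at most $N$ times, since an index joins $W$ only once. After $T$ rounds without stopping, we therefore have

$$0\le\Psi\le R^2-(T-N)\frac{\theta^2}{64}+\frac{3N\theta^2}{16}.$$

This gives $T\le64R^2/\theta^2+13N$. □

## 5. CONNECTIONS TO RESTRICTED ISOMETRIES

Under the RIP, both $R^2$ and $N$ are $O(k)$. The primal estimate below is the usual one [1, 17]. The slack in the noise bound supplies the matching estimate for the dual solution.

**Theorem 5.1.** *For every rational $\theta\in(0,\frac12]$ there is an integer $C$ with the following property. Let $B$ be $(Ck,0.5)$-RIP, and let $f=\Phi\alpha^*+\mu$, where $\alpha^*$ is $k$-sparse and*
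$$\|\mu\|_\infty\le(1-2\theta)\lambda.$$
*Given $k$, ACE initialized by OMP returns an exact minimizer of (1), together with an optimal dual solution, after at most $Ck$ products with $\Phi$.*

*If the entries of $\Phi$ and $f/\lambda$ are rationals of bit length at most $\ell$, the algorithm can be implemented with $O(k\mathcal{M})+\operatorname{poly}(k,\ell)$ arithmetic operations on numbers of length $\operatorname{poly}(k,\ell)$. The implied constants depend only on $\theta$.*

*Proof.* Take $\lambda=1$. If $n\le51k$, we can read all of $\Phi$ and solve (1) directly, so assume that $n>51k$. The RIP gives $\|B_j\|\le2$.

Fix an optimal pair $(\hat\alpha,\hat y)$. Let $z^*=(B\hat\alpha,B\hat y)$, $\Delta=\hat\alpha-\alpha^*$, and $S=\operatorname{supp}(\alpha^*)$.

*The primal solution.* Since $\alpha^*$ is feasible, we have $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$ and $\|\Phi\Delta\|_\infty\le2$. Split $S^c$ into blocks of size $12k$, in decreasing order of $|\Delta_j|$. The Euclidean norms of all blocks after the first sum to at most
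$$\frac{\|\Delta_{S^c}\|_1}{\sqrt{12k}}\le\frac{\|\Delta_S\|}{\sqrt{12}}.$$
Apply the lower RIP bound to the union of $S$ and the first block, and the upper bound to each remaining block. This gives

$$\|B\Delta\|\ge\Big(\frac1{\sqrt2}-\sqrt{\frac{3}{24}}\Big)\|\Delta_S\|=\frac{\|\Delta_S\|}{\sqrt8}.$$

On the other hand, $\|B\Delta\|^2\le\|\Delta\|_1\|\Phi\Delta\|_\infty\le4\sqrt k\,\|\Delta_S\|$. Combining the two bounds yields

$$\|B\Delta\|^2\le128k,\qquad\|\Delta_S\|_1\le32k.\tag{8}$$

*The dual solution.* By strong duality,
$$\|\hat\alpha\|_1=\langle\Phi\hat y,\alpha^*\rangle+\langle\hat y,\mu\rangle-\|\hat y\|_1\le\|\alpha^*\|_1-2\theta\|\hat y\|_1.$$
Since $\|\alpha^*\|_1-\|\hat\alpha\|_1\le\|\Delta_S\|_1$, we obtain

$$\|B\hat y\|^2=\langle\hat y,\Phi\hat y\rangle\le\|\hat y\|_1\le16k/\theta.\tag{9}$$

*The nearly tight indices.* We have $f-\Phi\hat\alpha=\mu-\Phi\Delta$. So if $L_j(z^*)>1-\theta$, then either $|\langle B_j,B\Delta\rangle|>\theta$ or $|\langle B_j,B\hat y\rangle|>1-\theta\ge\theta$. For large enough $C$, inequalities (2), (8) and (9) give
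$$N\le192k/\theta^2+24k/\theta^3.$$

*The initial anchor.* Run $50k$ steps of OMP on $Q(\alpha)=\langle\alpha,\Phi\alpha\rangle-2\langle f,\alpha\rangle$. Each step takes at most two products. Fact 2.1 applies with $\rho_-=\frac12$, $\rho_+=\frac32$ and $s=50k+|S|$, because $12\ln60<50$. Since $\|\nabla Q(\alpha^*)\|_\infty\le2$, the result $\alpha^0$ satisfies $\|\alpha^0-\alpha^*\|\le70\sqrt k$. Hence
$$R^2\le2\|B(\alpha^0-\alpha^*)\|^2+2\|B\Delta\|^2+\|B\hat y\|^2=O(k/\theta).$$

Theorem 4.2 now bounds the number of rounds, and so the number of products, by $O(k/\theta^3)$. The constant here does not depend on $C$. We may therefore enlarge $C$ so that the RIP also covers every set $W$ that occurs.

*Bit lengths.* Round the coefficients of the anchor to multiples of $2^{-p}$ after each round. Inductively, $|W|=O(k)$ and $\Psi\le R^2+N\theta^2/4=O(k)$. A choice $p=O(\log(2k))$ thus changes $\Psi$ by at most $\theta^2/128$ per round. This at most doubles the bound of Theorem 4.2. It does not affect exactness, since (7) is applied to the current anchor.

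The anchor stays within distance $O(\sqrt k)$ of its starting point. By the RIP, its coefficients stay within $O(\sqrt k)$ of $(\alpha^0,0)$, so they have polynomial length. Fact 2.2 then solves Step 2 in time $\operatorname{poly}(k,\ell)$, and also solves (6) for any $t$ of polynomial length.

It remains to bound the exponent in Step 3 when $d(0)<\theta/8$. By Lemma 4.1, $d$ is continuous, and there is a least $t_0>0$ with $d(t_0)=\theta/8$. In (6), we may take $\nu$ supported on linearly independent rows of $G$. For each such support, the tight equations are nonsingular for all $t$, because their symmetric part is positive definite. Cramer's rule then expresses $d(t)^2$ as a rational function of $t$ with polynomial degree and coefficient length.

One support is used along a sequence $t\uparrow t_0$. Its rational function is smaller than $\theta^2/64$ along the sequence and equals $\theta^2/64$ at $t_0$. So $t_0$ is a root of a nonzero polynomial with coefficients of polynomial length, and $|\log_2t_0|\le\operatorname{poly}(k,\ell)$. Trying the exponents $0,\pm1,\pm2,\dots$ therefore completes Step 3 in polynomial time. □

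For unit-norm columns and independent $\mathcal{N}(0,\sigma^2)$ measurement errors, $\|\mu\|_\infty\le\sigma\sqrt{2\ln n}$ with probability tending to one [1]. The noise hypothesis thus covers $\lambda=(1+c)\sigma\sqrt{2\ln n}$ for every fixed $c>0$.

We next show that the number of products cannot be reduced. The proof uses the standard Gaussian conditioning method for matrix-vector queries (see, e.g., [18]). It concerns exact solutions only.

**Theorem 5.2.** *Let $n\ge k\ge4$. Consider a randomized algorithm that is given $b$, $f=B^\top b$ and $\lambda$, and accesses $B$ only through products with $B$ and $B^\top$. Suppose that it solves (1) exactly with probability at least $2/3$ on every input satisfying the RIP and noise hypotheses of Theorem 5.1. Then it makes at least $k-3$ products in the worst case on those inputs.*

*Proof.* Let $B=\operatorname{diag}(H,I_{n-k})$, where $H=I_k+\sigma Z$ and $Z$ has independent standard Gaussian entries. Let $\lambda=1$ and $b=(3\cdot\mathbf{1},0)$, where $\mathbf{1}\in\mathbb{R}^k$ is the all-ones vector.

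For small $\sigma$, the following hold with probability at least $0.9$:

- $B$ is $(n,0.5)$-RIP, and $b=B\alpha^*$ for a $k$-sparse $\alpha^*$, so $\mu=0$;
- the vectors $y=(H^\top H)^{-1}\mathbf{1}$ and $\alpha=3H^{-1}\mathbf{1}-y$ are entrywise positive.

On this event, $(\alpha,y)$ is feasible and its gap (3) vanishes. By complementary slackness, the first $k$ coordinates $x$ of every minimizer satisfy

$$H^\top(3\cdot\mathbf{1}-Hx)=\mathbf{1}.\tag{10}$$

Suppose that $k-4$ products suffice, and halt the algorithm after that many on all inputs. Count $f$ as one more product, and append the two products that evaluate the left side of (10) at the output. This gives at most $k-1$ products with $H$ or $H^\top$.

Let $V$ and $U$ be the spans of the vectors multiplied so far by $H$ and by $H^\top$, respectively. We claim that almost surely $\mathbf{1}\notin H^\top U$ throughout. Conditionally on the past answers, the block of $Z$ mapping $V^\perp$ to $U^\perp$ is still standard Gaussian. For a new direction $u\perp U$, the vector $H^\top u$ therefore has a density on an affine space of dimension $k-\dim V$.

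The claim can first fail only if $H^\top u$ falls in the known subspace $H^\top U+\mathbb{R}\mathbf{1}$. Before each product we have $\dim U+\dim V\le k-2$, so this subspace has dimension less than $k-\dim V$. The event has probability zero, which proves the claim.

Thus (10) holds with probability zero. But correctness requires probability at least $0.9\cdot\frac23$, a contradiction. □

## 6. ARBITRARY MATRICES

We now make no assumption on the geometry of the matrix, and count products only. Let $M\in[-1,1]^{n\times n}$ be skew-symmetric. A *solution* of the symmetric game $M$ is a probability vector $z$ with $Mz\ge0$. It has *margin* $\gamma$ if $z_j+(Mz)_j\ge\gamma$ for all $j$. Every such game has a solution with positive margin [19].

The next algorithm combines the center-of-gravity method [20] with elimination by random pivots, which is used for saddle points and supports in [14, 21]. It keeps one convex body for each possible support, and a single product cuts many of these bodies at once.

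**Theorem 6.1.** *Suppose that $M$ has a $k$-sparse solution with margin $\gamma$. Given $k$ and $\gamma$, a randomized algorithm determines the set of all solutions exactly, using $O(k\log(2n/\gamma))$ products with $M$ in expectation.*

*Proof.* Let $z^*$ be the promised solution and $S$ its support. Since $\langle z^*,Mz^*\rangle=0$, we have $z^*_j\ge\gamma$ on $S$ and $(Mz^*)_j\ge\gamma$ off $S$. Put $\eta=\gamma^2/(8k)$.

For a vector $x$ with support $T$ and a vector $y\ge0$, say that $x$ *passes* $y$ if

$$\langle y,Mx\rangle\ge\gamma\sum_{j\notin T}y_j-\eta\|y\|_1.\tag{11}$$

The left side equals $-\langle x,My\rangle$. So the one product $My$ determines this linear constraint on $x$ for every $T$. The test has two properties.

(i) Every point of the cube $z^*+[0,\eta/k]^S$ passes every $y\ge0$. Indeed, $z^*$ satisfies (11) without its last term, and the perturbation changes the left side by at most $\eta\|y\|_1$.

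(ii) Let $x\in[\gamma,2]^T$ and $x'\in[\gamma,2]^{T'}$, where $T\ne T'$ both have size at most $k$. Then $x$ and $x'$ cannot pass each other. Adding the two inequalities would give $0\ge\gamma^2-4k\eta>0$.

For each nonempty $T$ with $|T|\le k$, start with the body $D_T=[\gamma,2]^T$. Let $v_T$ be its $|T|$-dimensional volume, and let $V=\sum_Tv_T$. Repeat the following round.

1. Draw $T$ with probability $v_T/V$. Let $x$ be the centroid of $D_T$, and compute $Mx$.
2. If $x$ passes every $e_j$, stop and return $T$.
3. Otherwise choose an $e_j$ that $x$ fails, and compute $Me_j$. In every body, keep only the points that pass both $x$ and $e_j$.

*Correctness.* If the algorithm stops, then $x$ passes $z^*$, because (11) is linear in $y\ge0$. By (i), $z^*$ passes $x$. So $T=S$ by (ii).

Every solution $z$ is supported on $S$, since
$$\gamma\sum_{j\notin S}z_j\le\langle z,Mz^*\rangle=-\langle z^*,Mz\rangle\le0.$$
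Reading the at most $k$ columns indexed by $S$ therefore determines all solutions.

*Number of rounds.* Set $V=0$ once the algorithm stops. Write $T\to T'$ if drawing $T$ either stops the algorithm or removes the centroid of $D_{T'}$. We always have $T\to T$, because of the test $e_j$. For $T\ne T'$, property (ii) gives $T\to T'$ or $T'\to T$. Hence

$$\sum_{T\to T'}v_Tv_{T'}\ge V^2/2.$$

By Fact 2.3, a body whose centroid is removed loses at least a $1/e$ fraction of its volume. Each round thus multiplies $V$ by at most $1-1/(2e)$ in conditional expectation.

Initially $V\le(3n)^k$, while (i) gives $V\ge(\eta/k)^k$ until the algorithm stops. By Markov's inequality, the probability that it has not stopped after $t$ rounds is at most

$$e^{-t/(2e)}\big(24nk^2/\gamma^2\big)^k.$$

Each round uses at most two products, and the bound follows. □

Now consider the linear program $\min\{\langle c,x\rangle:Ax\ge q,\ x\ge0\}$. Let $(x,y)$ be a strictly complementary optimal pair, so that each primal or dual variable is positive or has a positive complementary slack. We say that the pair has *margin* $\gamma\in(0,1]$ if:

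- all entries of $A,q,c,x,y$ have magnitude at most $1/\gamma$;
- all nonzero entries of $x$, $y$, $Ax-q$ and $c-A^\top y$ are at least $\gamma$.

**Corollary 6.2.** *Let $A$ have at most $n$ rows and columns. Suppose that the program has a strictly complementary optimal pair with margin $\gamma$ and at most $k\ge1$ nonzero entries. Given $k$ and $\gamma$, an exact optimal pair can be found with $O(k\log(2n/\gamma))$ products with $A$ and $A^\top$ in expectation.*

*Proof.* We may assume that $k\le2n$. Apply Theorem 6.1 to

$$M=\gamma\begin{bmatrix}0&-A^\top&c\\A&0&-q\\-c^\top&q^\top&0\end{bmatrix}.$$

The vector $(x,y,1)$ has $\ell_1$ norm at most $2k/\gamma$. After normalization, it is a $(k+1)$-sparse solution with margin $\gamma^3/(2k)$. Conversely, any solution with a positive last coordinate rescales to a feasible primal-dual pair with no gap. □

The corollary applies to zero-sum games through their usual linear programs. It applies to (1) with $A=\begin{bmatrix}\Phi&-\Phi\\-\Phi&\Phi\end{bmatrix}$, the matrix used in [2]. The instances of Theorem 5.2 have $2k$ nonzero primal and dual entries and constant margin. So the corollary is optimal up to its logarithmic factor.

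## 7. CONCLUSIONS

Under the RIP and a constant slack in the noise bound, solving the Dantzig Selector exactly takes $\Theta(k)$ matrix-vector products, and ACE attains this bound in polynomial time on rational data. We have not optimized the constants, which are large. For arbitrary matrices, a $k$-sparse strictly complementary solution with margin $\gamma$ costs only a further factor of order $\log(n/\gamma)$ in products, although that algorithm maintains $n^{O(k)}$ convex bodies. We leave open whether its guarantee can be achieved in polynomial time, and whether the dependence on $\gamma$ is necessary.
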